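\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[The rate of randomized CGLS]{The convergence rate of randomized conjugate gradient least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The randomized conjugate gradient least squares (RCGLS) method of Zeng, Cai, Han and Xie runs the conjugate gradient recurrence on sketched gradients. We determine when it inherits the rate of CGLS, and what its rate is otherwise. Let the matrix have $d$ columns, condition number $\kappa$ and stable rank $s$, and assume that its large singular values are not clustered. For Gaussian sketches of size $\kappa s\lesssim q\lesssim s^2/\log(s\kappa)$, we prove that RCGLS, with no restart and no tuning, needs $O(\kappa+d/s)$ iterations per digit of accuracy. If $d\gtrsim\kappa s$, it almost surely needs $\Theta(d/s)$ iterations per digit, for every such matrix, every initial point and every $q$ in this range. Hence the accelerated rate survives exactly when the mean eigenvalue of the normal matrix is at least of the order of the geometric mean of its extreme eigenvalues. We prove corresponding bounds for uniform coordinate sampling. On a family of ridge regression problems, RCGLS is as slow as steepest descent even when it samples $99\%$ of the coordinates at each step, while coordinate descent needs $O(1)$ epochs per digit.
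\end{abstract}

\maketitle

\section{Introduction}

Consider the least-squares problem
\begin{equation}\label{LS}
\min_{x\in\R^d}\ \tfrac12\|Ax-b\|^2,\qquad A\in\R^{n\times d},\ b\in\R^n,
\end{equation}
where $A$ has full column rank and condition number $\kappa=\|A\|/\sigma_{\min}(A)$. The conjugate gradient method for least squares (CGLS) \cite{HS} gains a digit of accuracy in $O(\kappa)$ iterations, against $O(\kappa^2)$ for steepest descent. Both read all of $A$ at each iteration. Randomized coordinate descent (RCD) \cite{LL} reads one column at a time and needs $O(\|A\|_F^2/\sigma_{\min}^2(A))$ iterations.

Zeng, Cai, Han and Xie \cite{ZCHX} combined the two approaches. Their RCGLS method replaces the gradient $g$ by $SS^\top g$ for a fresh random $S\in\R^{d\times q}$, makes it conjugate to the previous direction, and performs an exact line search. It has no parameters to tune, and it is CGLS when $S=I$. They show that it satisfies the convergence bound of sketched steepest descent, improved by an iterate-dependent factor that is at least one, and they observe gains that grow with $q$. Their analysis leaves the main question open: \emph{does RCGLS converge like CGLS once the sketches are large enough?}

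We show that the answer depends on a quantity that appears in none of the bounds above,
\[
\frac ds=\frac{\text{largest eigenvalue of }A^\top A}{\text{mean eigenvalue of }A^\top A},
\qquad\text{where } s=\frac{\|A\|_F^2}{\|A\|^2}\text{ is the stable rank.}
\]

\subsection{Our contributions}
All results concern the unmodified algorithm of \cite{ZCHX}. They assume that the large singular values of $A$ are not clustered (Assumption \ref{ass}).
\begin{enumerate}
\renewcommand{\labelenumi}{\arabic{enumi}.}
\item We prove that RCGLS can be accelerated. For Gaussian sketches with $s\lesssim q\lesssim s^2/\log(s\kappa)$, it needs $O(\kappa+d/s+(1+d/q)s\kappa^2/q)$ iterations per digit. This is $O(\kappa+d/s)$ as soon as $q\ge\kappa s$; see Theorem \ref{thmG}(i).
\item We prove a matching lower bound. If moreover $\min\{q,d\}\gtrsim\kappa s$, then RCGLS almost surely needs $\Theta(d/s)$ iterations per digit; see Theorem \ref{thmG}(ii). This holds for each matrix and each initial point, and it persists for $q\gg d$, when the sketches are nearly exact. It yields a necessary and sufficient condition for acceleration; see Remark \ref{remcrit}.
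\item We establish these bounds for uniform coordinate sampling in the limit of large dimension (Theorem \ref{thmU}). In a regularized deconvolution problem, RCGLS needs $\Theta(\kappa^2)$ iterations per digit for every fixed sampling fraction below one. There it is slower than both methods from which it is built; see Corollary \ref{corridge}.
\end{enumerate}

\subsection{Related work}

\subsubsection{Conjugate gradients with perturbed directions}
RCGLS is flexible CG \cite{GY,Notay} with one retained direction and random preconditioners $SS^\top$. Crowder and Wolfe \cite{CW} and Powell \cite{Powell} found that CG converges only linearly from a wrong initial direction. Golub and Ye \cite{GY} proved two-step contraction bounds for inexact preconditioning; these are of the steepest descent order. Knyazev and Lashuk \cite{KL} showed that adversarial variable preconditioners can reduce flexible CG to steepest descent, and related worst-case results for nonquadratic functions appear in \cite{KDG}. Greenbaum's theory \cite{Greenbaum,Chen} treats perturbations that are small compared with an inverse power of the iteration count. Here the perturbations are independent and may be as large as the gradient, and the number of iterations is unbounded.

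\subsubsection{Randomized methods with momentum}
Accelerated coordinate and subspace methods \cite{LS,OPT} use coefficients prescribed from spectral information. Mini-batch heavy ball methods with prescribed coefficients are analyzed in \cite{LCPP,BCW,GD,MMNK}. In particular, a critical batch size of order $\kappa s$ was identified in \cite{LCPP}. Randomized methods whose coefficients come from local minimization, such as those of \cite{ZHSX,ZCHX}, are nonlinear, and the explicit rates in those papers are the rates without momentum.

\subsubsection{Tools}
Our potential functions are built on the defect in an identity of Hestenes and Stiefel \cite[Section 6]{HS}; see \cite{KV} for a potential analysis of exact CG. To control the coefficients, we combine a discrete form of Carmona's formula from spectral theory \cite{Carmona} with the small-ball method \cite{KM}.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $H=A^\top A$ and $L=\|H\|$. Thus $s=\tr H/L$ and $1\le d/s\le\kappa^2$. The solution of \eqref{LS} is $x^*$. For an iterate $x^k$ we put
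\[
e^k=x^*-x^k,\qquad g^k=A^\top(b-Ax^k)=He^k,\qquad F_k=\|Ae^k\|^2,\qquad N_k=\|g^k\|^2,
\]
and $\hat g^k=g^k/\|g^k\|$. We always assume $x^0\ne x^*$. The letters $c$ and $C$, with or without subscripts, denote small and large positive constants that depend only on the number $\theta$ in Assumption \ref{ass}. Those without subscripts may change from one occurrence to the next.

\subsection{Organization}
Section 2 recalls the method and states the main theorems. Section 3 proves them for any sequence of sketches that satisfies three deterministic conditions. Section 4 verifies these conditions for random sketches. Section 5 treats ridge regression, and Section 6 lists what remains open.

\section{The rate of randomized conjugate gradient least squares}

\subsection{The RCGLS method}
Let $S_0,S_1,\dots\in\R^{d\times q}$ be independent sketches. Starting from $p^0=S_0S_0^\top g^0$, RCGLS \cite[Algorithm 1]{ZCHX} computes
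\[
x^{k+1}=x^k+\frac{\|S_k^\top g^k\|^2}{\|Ap^k\|^2}\,p^k,\qquad
p^{k+1}=S_{k+1}S_{k+1}^\top g^{k+1}-\frac{\ip{AS_{k+1}S_{k+1}^\top g^{k+1}}{Ap^k}}{\|Ap^k\|^2}\,p^k .
\]
We rescale the directions, in the spirit of \cite[Section 9]{HS} and \cite[Section 3]{ZCHX}. As long as $S_k^\top g^k\neq0$, define
\[
u^k=\frac{p^k}{\|S_k^\top g^k\|^2},\qquad
h^k=\frac{S_kS_k^\top g^k}{\|S_k^\top g^k\|^2}=\frac{\hat g^k+\xi^k}{\|g^k\|},\qquad
\eta_k=\frac1{\|Au^k\|^2}.
\]
Since $\ip{h^k}{g^k}=1$, the \emph{sketching error} $\xi^k$ is orthogonal to $g^k$. With $u^{-1}=0$ and $\beta_0=1$, the method reads
\begin{equation}\label{rec}
u^k=\beta_ku^{k-1}+h^k,\qquad e^{k+1}=e^k-\eta_ku^k,\qquad F_{k+1}=F_k-\eta_k .
\end{equation}
Conjugacy and exact line search give
\begin{equation}\label{orth}
\ip{g^k}{u^k}=1,\qquad \ip{g^{k+1}}{u^k}=\ip{g^{k+1}}{u^{k-1}}=\ip{g^{k+1}}{h^k}=0 .
\end{equation}
For $k\ge1$ we have $\beta_k=-\eta_{k-1}\ip{h^k}{Hu^{k-1}}=\ip{h^k}{g^k-g^{k-1}}$, that is,
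\begin{equation}\label{beta}
\beta_k=1-D_k,\qquad D_k:=\ip{h^k}{g^{k-1}} .
\end{equation}
We call $D_k$ the \emph{damping}. It vanishes for exact CGLS.

\subsection{Main results}

\begin{assumption}\label{ass}
For some $\theta\in(0,1]$ there is a set $\E$ of at least $\theta s$ eigenvalues of $H$ such that each is at least $\theta L$ and any two differ by at least $L/s$.
\end{assumption}

The other eigenvalues are arbitrary. For example, the assumption holds with $\theta$ independent of $d$, for large $d$, if the eigenvalues are the values of a fixed positive nonconstant $C^1$ function on a uniform grid. Section 5 gives a family in which $\theta$ is also independent of $\kappa$.

We consider \emph{Gaussian sketching}, where $S_k$ has independent standard normal entries, and \emph{uniform sampling}, where $S_k$ consists of $q$ distinct columns of the identity chosen uniformly. The typical value of $\|\xi^k\|^2$ is $\delta=d/q$ in the first case and $\delta=d/q-1$ in the second. Put
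\begin{equation}\label{par}
\eps=\frac{\delta s}{d},\qquad m=\Big\lceil\frac4\eps\Big\rceil,\qquad
\K=\kappa+\frac ds+(1+\delta)\eps\kappa^2 .
\end{equation}

\begin{thm}\label{thmG}
Let Assumption \ref{ass} hold, and run RCGLS with Gaussian sketches of size
\[
Cs\le q\le \frac{c\,s^2}{\log(2s\kappa)} .
\]
\begin{enumerate}
\item[(i)] For every $T$, with probability at least $1-(T+1)e^{-cs^2/q}$,
\begin{equation}\label{upper}
F_k\le Ce^{-ck/\K}F_0\qquad(0\le k\le T).
\end{equation}
Moreover, $\limsup_k k^{-1}\log F_k\le-c/\K$ almost surely.
\item[(ii)] If in addition $\min\{q,d\}\ge C\kappa s$, then almost surely
\begin{equation}\label{twosided}
-C\,\frac sd\le\liminf_{k\to\infty}\frac{\log F_k}{k}\le\limsup_{k\to\infty}\frac{\log F_k}{k}\le-c\,\frac sd .
\end{equation}
If also $q\le d/4$, then with the probability stated in \textup{(i)},
\[
(2\kappa)^{-C}e^{-Cks/d}\le F_k/F_0\le Ce^{-cks/d}\qquad(0\le k\le T).
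\]
\end{enumerate}
\end{thm}

\begin{remark}\label{remcrit}
For Gaussian sketches $\eps=s/q$. If $q\ge\kappa s$, then $(1+\delta)\eps\kappa^2\le\kappa+\delta\kappa\le\kappa+d/s$, so that
\begin{equation}\label{Ksimple}
\K\le2(\kappa+d/s).
\end{equation}
Hence, for $C\kappa s\le q\le cs^2/\log(2s\kappa)$, RCGLS attains the classical CGLS rate $1-\Omega(1/\kappa)$ if and only if $d/s=O(\kappa)$. Equivalently,
\[
\|A\|_F^2/d\ \gtrsim\ \sigma_{\max}(A)\,\sigma_{\min}(A).
\]
If this fails, enlarging the sketch within this range improves the asymptotic rate by at most a constant factor. The almost sure lower bound in \eqref{twosided} implies the same lower bound for $\mathbb E F_k$, the quantity studied in \cite{ZCHX}.
\end{remark}

\begin{thm}\label{thmU}
Consider a sequence of problems with $d\to\infty$, with $\kappa$ bounded, and satisfying Assumption \ref{ass} with a fixed $\theta$. Suppose that every power of $H$ has constant diagonal, as is the case for circulant $H$. Let $g^0$ be centered Gaussian and independent of the sketches, with covariance $\Sigma$ such that $\|\Sigma\|=O(\tr\Sigma/d)$. Use uniform sampling, with $q/d$ converging to a limit in $(0,1)$ and $\eps\le c$.

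Then for every fixed $T$, with probability tending to one, \eqref{upper} holds. If also $q\ge C\kappa s$, then with probability tending to one,
\begin{equation}\label{lower}
F_k\ge(2\kappa)^{-C(1+1/\delta)}e^{-C(k-j)s/d}F_j
\end{equation}
for $m\le j\le k\le T$. If $q\le d/5$, then $j=0$ is allowed as well.
\end{thm}

\begin{remark}
The following heuristic explains the rate $s/d$ and guides the proofs. The quantity $Y_k=F_k\|u^k\|^2-\ip{u^k}{e^k}$ is zero for exact CGLS \cite[Section 6]{HS}, and exact CGLS steps conserve it. Sketching errors increase it, by a relative amount of order $\delta\eta_k/F_k$ per step once it is large. Only the damping can reduce it, and the damping turns out to be of order $\eps$. Since $Y_k$ is bounded, the two effects balance, which forces $\eta_k/F_k\approx\eps/\delta=s/d$. The noise level cancels from this ratio.
\end{remark}

\section{Convergence analysis}

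This section is deterministic. The number $\delta>0$ is arbitrary, and $\eps,m,\K$ are given by \eqref{par}. Scaling $A$ and $b$ together does not change the iterates, so from now on
\[
\sigma_{\min}(A)=1,\qquad L=\kappa^2,\qquad \nu:=1+\delta .
\]

\subsection{Regular steps}
Put
\[
v^l=(-1)^l\hat g^l,\qquad \gamma_l=\frac{\|g^l\|\,\|g^{l+1}\|}{\eta_l},\qquad \alpha_l=\frac{N_l}{\eta_l}+\beta_l\frac{N_l}{\eta_{l-1}},
\]
where here and below terms with index $-1$ are omitted. Take any decomposition $\hat g^l+\xi^l=t_l\hat g^l+y^l$ with $t_l\in\R$. Apply $(-1)^l\|g^l\|H$ to the first equation in \eqref{rec}, and use $Hu^l=(g^l-g^{l+1})/\eta_l$. This gives a Lanczos recurrence with a forcing term,
\begin{equation}\label{lan}
\gamma_lv^{l+1}=(t_lH-\alpha_l)v^l-\beta_l\gamma_{l-1}v^{l-1}+(-1)^lHy^l .
\end{equation}
Define polynomials by $P_{j,j}=0$, $P_{j,j+1}=1$ and
\begin{equation}\label{poly}
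\gamma_lP_{j,l+1}(\lambda)=(t_l\lambda-\alpha_l)P_{j,l}(\lambda)-\beta_l\gamma_{l-1}P_{j,l-1}(\lambda)\qquad(l>j).
\end{equation}
The forcing at step $j$ contributes $(-1)^j\gamma_j^{-1}P_{j,l}(H)Hy^j$ to $v^l$. With $i(k)=\max\{k-m,0\}$, let
\[
\Gamma_k(\lambda)=\sum_{j=i(k)}^{k}\frac{P_{j,k}(\lambda)^2+P_{j,k+1}(\lambda)^2}{\gamma_j^2},\qquad C_0=\frac{3200}{\theta^3}.
\]

\begin{definition}
Step $k$ is \emph{regular} if the following conditions hold.
\begin{enumerate}
\item[(R1)] Both $\|\xi^k\|^2/\delta$ and $\|A\xi^k\|^2/(\eps L)$ lie in $[0.9,1.1]$.
\item[(R2)] $|\ip{\xi^k}{z}|\le\eps\|z\|/20$ for all $z\in\spn\{e^k,u^{k-1},Hg^k,Hu^{k-1}\}$.
\item[(R3)] For some choice of the numbers $t_l\in[1/2,2]$, the inequality $\Gamma_k(\lambda)\le C_0/(\eps L^2)$ holds for at least half of the $\lambda\in\E$.
\end{enumerate}
\end{definition}

Condition (R3) will follow from the fact that the recent sketching errors, as amplified by the recurrence, must fit inside the unit vectors $v^k$ and $v^{k+1}$.

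\begin{prop}\label{main}
Let Assumption \ref{ass} hold, and let $\eps\le c$ and $4m\le\theta s$.
\begin{enumerate}
\item[(a)] If steps $0,\dots,k$ are regular, then $F_k\le Ce^{-ck/\K}F_0$.
\item[(b)] If $m\le j\le k$ and steps $j-m,\dots,k$ are regular, then
$F_k\le(2\kappa)^{C(1+1/\delta)}e^{-c(k-j)/\K}F_j$.
\item[(c)] Suppose also that $\nu\eps\kappa\le c\delta$. Then \eqref{lower} holds under the hypothesis of \textup{(b)}. If $\delta\ge4$, it also holds with $j=0$ under the hypothesis of \textup{(a)}.
\end{enumerate}
\end{prop}

The rest of this section proves the proposition, under its standing assumptions.

\subsection{The size of the damping}

\begin{lemma}\label{lemlocal}
If step $k$ satisfies \textup{(R1)} and \textup{(R2)}, then
\begin{equation}\label{loc1}
0.8\,\eps L\eta_k\le\ip{g^{k+1}}{g^k}\le1.2\,\eps L\eta_k,\qquad N_k+N_{k+1}\le2L\eta_k .
\end{equation}
If step $k+1$ also satisfies \textup{(R2)}, then
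\begin{equation}\label{loc2}
\eps/4\le D_{k+1}\le4\eps L^2/\gamma_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi$ be the $H$-orthogonal projection onto the $H$-orthogonal complement of $u^{k-1}$. Then $\|g^k\|u^k=\Pi(\hat g^k+\xi^k)$. Since $g^{k+1}\perp h^k$ and $\xi^k\perp g^k$,
\[
\ip{g^{k+1}}{g^k}=-\|g^k\|\ip{g^{k+1}}{\xi^k}
=\eta_k\Big(\ip{H\Pi\hat g^k}{\xi^k}+\|A\xi^k\|^2-\eta_{k-1}\ip{Hu^{k-1}}{\xi^k}^2\Big).
\]
We have $\|H\Pi\hat g^k\|\le L$ and $\eta_l\|Hu^l\|^2\le L$ for all $l$. By (R2), the first and third terms in parentheses are at most $\eps L/20$ and $\eps^2L/400$ in absolute value. Now (R1) gives the first claim. The second follows from
\[
N_k+N_{k+1}=\eta_k^2\|Hu^k\|^2+2\ip{g^{k+1}}{g^k}\le(1+2.4\eps)L\eta_k .
\]
Next, by \eqref{beta},
\[
D_{k+1}=\frac{\ip{g^{k+1}}{g^k}}{N_{k+1}}+\frac{\eta_k\ip{\xi^{k+1}}{Hu^k}}{\|g^{k+1}\|}.
\]
Put $a=L\eta_k/N_{k+1}\ge1/2$. The first term lies in $[0.8\eps a,1.2\eps a]$. The second is at most $\eps\sqrt a/20\le0.1\eps a$ in absolute value. Finally $a=LN_k/(\eta_k\gamma_k^2)\le2L^2/\gamma_k^2$, and \eqref{loc2} follows.
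\end{proof}

Thus the damping can be large only if $\gamma_k\ll L$, that is, near a breakdown of \eqref{lan}. We exclude this with the following version of Carmona's formula.

\begin{lemma}\label{lemcar}
Let $j<k$, let all $t_l$ and $\gamma_l$ be positive, and let $\beta_l>0$ for $j+2\le l\le k$. Put $B_j=\prod_{l=j+2}^k\beta_l$. Then
\[
\int_\R\frac{B_j\,d\lambda}{P_{j,k}(\lambda)^2+P_{j,k+1}(\lambda)^2}=\frac{\pi\gamma_k}{t_{j+1}} .
\]
\end{lemma}

\begin{proof}
Induction on $k$ in \eqref{poly} gives
\begin{equation}\label{wr}
\gamma_k(P_{j+1,k+1}P_{j,k}-P_{j+1,k}P_{j,k+1})=\gamma_{j+1}B_j .
\end{equation}
Let $f=P_{j,k+1}+\mathrm iP_{j,k}$ and $\tilde f=P_{j+1,k+1}+\mathrm iP_{j+1,k}$. By \eqref{wr}, $f$ has no real zeros, and on the real line $\operatorname{Im}(\tilde f/f)=-\gamma_{j+1}B_j/(\gamma_k|f|^2)$.

The ratios $r_l=\gamma_lP_{j,l+1}/P_{j,l}$ satisfy $r_{j+1}=t_{j+1}\lambda-\alpha_{j+1}$ and $r_l=t_l\lambda-\alpha_l-\beta_l\gamma_{l-1}^2/r_{l-1}$. Hence $\operatorname{Im}r_l>0$ whenever $\operatorname{Im}\lambda>0$, and $f$ has no zeros in the upper half-plane. At infinity, $\tilde f/f=\gamma_{j+1}/(t_{j+1}\lambda)+O(|\lambda|^{-2})$. Integration over a large half-disc gives $\int_\R\operatorname{Im}(\tilde f/f)\,d\lambda=-\pi\gamma_{j+1}/t_{j+1}$, which is the claim.
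\end{proof}

Let $k_*$ be the first index with $\beta_1\cdots\beta_{k_*}\le1/2$, or $k_*=\infty$ if there is none.

\begin{lemma}\label{lemkey}
Suppose that steps $i(k),\dots,k$ are regular. Then $\gamma_k^2\ge\eps L^2/C_0$. If $k\ge\min\{m,k_*\}$, then $\gamma_k\ge c_0L$ with $c_0=\theta/(64\pi C_0)$.
\end{lemma}

\begin{proof}
The first claim follows from (R3), because $\Gamma_k\ge\gamma_k^{-2}$.

For the second, let $i$ be the largest index in $[i(k),k-1]$ with $\beta_{i+1}\le0$, and let $i=i(k)$ if there is none. We claim that $\prod_{l=i+1}^k\beta_l\le1/2$. In the first case the product is nonpositive. In the second, all factors lie in $(0,1-\eps/4]$ by \eqref{loc2}. Then either there are $m$ factors, or $i=0$ and $k\ge k_*$, and the claim follows.

Put $z_j=B_j/\gamma_j^2>0$ for $i\le j<k$. By \eqref{loc2} and telescoping,
\[
Z:=\sum_{j=i}^{k-1}z_j\ge\frac1{4\eps L^2}\sum_{j=i}^{k-1}(1-\beta_{j+1})B_j
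=\frac{1-\prod_{l=i+1}^k\beta_l}{4\eps L^2}\ge\frac1{8\eps L^2}.
\]
Let $G_j=(P_{j,k}^2+P_{j,k+1}^2)/B_j$. Then $\Gamma_k\ge\sum_jz_jG_j$, so $1/\Gamma_k\le Z^{-2}\sum_jz_j/G_j$ by convexity. Lemma \ref{lemcar} yields
\[
\int_\R\frac{d\lambda}{\Gamma_k(\lambda)}\le\frac{2\pi\gamma_k}{Z}\le16\pi\eps L^2\gamma_k .
\]
On the other hand, $\Gamma_k$ is a nonconstant polynomial of degree at most $2m$. So the set where $\Gamma_k\le C_0/(\eps L^2)$ consists of at most $m$ intervals. By (R3), it contains at least $\theta s/2$ points that are $L/s$ apart. Its length is therefore at least $(\theta s/2-m)L/s\ge\theta L/4$, and the integral is at least $\theta\eps L^3/(4C_0)$. Comparing the two estimates proves the lemma.
\end{proof}

We record the consequences. Suppose that steps $i(l),\dots,l+1$ are regular. Then $D_{l+1}\le4C_0$. If also $l\ge\min\{m,k_*\}$, then
\begin{equation}\label{good}
\eps/4\le D_{l+1}\le C_1\eps\le1/2,\qquad F_{l+1}\ge cF_l .
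\end{equation}
The last inequality holds because $F_{l+1}\ge N_{l+1}/L=\gamma_l^2\eta_l^2/(LN_l)\ge c_0^2\eta_l/2$ and $F_l=F_{l+1}+\eta_l$.

\subsection{Scalar recurrences}
Define
\[
\rho_k=\frac{\eta_k}{F_k},\quad w_k=\frac{F_k}{N_k},\quad U_k=\frac{\|e^k\|^2}{F_k},\quad
X_k=F_k\|u^k\|^2,\quad R_k=\ip{u^k}{e^k}.
\]
Let $X_k^-$ and $R_k^-$ be defined like $X_k$ and $R_k$, with $u^{k-1}$ in place of $u^k$. Then $w_k,U_k\in[\kappa^{-2},1]$. Moreover $R_k^2\le U_kX_k\le X_k$, and likewise $(R_k^-)^2\le X_k^-$. At a regular step, \eqref{loc1} and $\|u^k\|^2\le1/\eta_k$ give
\begin{equation}\label{basic}
w_k\ge\frac1{2\kappa^2\rho_k},\qquad X_k\le2\kappa^2 .
\end{equation}
By \eqref{rec}, the \emph{line search} acts by
\begin{equation}\label{ls}
X_{k+1}^-=X_k-\rho_kX_k,\qquad R_{k+1}^-=R_k-\rho_kX_k .
\end{equation}
It therefore conserves $Y_k:=X_k-R_k=X_{k+1}^--R_{k+1}^-$. By \eqref{rec} and \eqref{orth}, the \emph{direction update} acts by
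\begin{equation}\label{du}
R_k=\beta_kR_k^-+w_k+\epsilon_k',\qquad X_k=\beta_k^2X_k^-+(1+\|\xi^k\|^2)w_k+\epsilon_k'',
\end{equation}
where $\epsilon_k'=\ip{\xi^k}{e^k}/\|g^k\|$ and $\epsilon_k''=2\beta_kF_k\ip{\xi^k}{u^{k-1}}/\|g^k\|$. At a regular step with $|\beta_k|\le1$, condition (R2) gives
\begin{equation}\label{err}
|\epsilon_k'|\le\frac{\eps}{20}\sqrt{w_k},\qquad|\epsilon_k''|\le\frac{\eps}{10}\sqrt{w_kX_k^-}.
\end{equation}

\subsection{Proof of Proposition \ref{main}(a) and (b)}
Let $\omega=1/(16\delta)$, and let $\Lambda$ satisfy $(1024\nu)^2\le\Lambda\le C\nu^2$. For a pair $(X,R)$ with $R^2\le X$, define
\[
\widehat Y=\max\{X-R,\Lambda\},\qquad\Phi=\frac R{\widehat Y}-\omega\log\frac{\widehat Y}{\Lambda}.
\]
Then $X\le2\widehat Y$, hence $|R|/\widehat Y\le\sqrt{2/\Lambda}\le\min\{1,\omega/2\}$ and $\Phi\le1$. Write $\Phi_l$ and $\Phi_l^-$ for the values at $(X_l,R_l)$ and $(X_l^-,R_l^-)$, and $\widehat Y_l=\max\{Y_l,\Lambda\}$. By \eqref{ls},
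\begin{equation}\label{phils}
\Phi_{l+1}^--\Phi_l\ge-2\rho_l .
\end{equation}

\textbf{Step 1: the direction update.} Consider a regular step $l$ with $\eps/4\le D_l\le1/2$. Abbreviate $D=D_l$, $w=w_l$, $X=X_l^-$ and $\widehat Y=\widehat Y_{l-1}$. Since $\eps\le\delta$ and $(1+2\sqrt X)^2\le5(1+X)$, \eqref{err} gives
\[
|\epsilon_l'|+|\epsilon_l''|\le\frac{\delta w}4+\frac{\eps(1+2\sqrt X)^2}{400}\le\frac{\delta w}4+\frac{D(1+X)}{20}.
\]
Insert this in \eqref{du}, and use (R1), $1-\beta_l^2\ge D$ and $|R_l^-|\le(1+X)/2$. We obtain
\[
Y_l-Y_{l-1}\le2\delta w-D(X/3-1).
\]
If $X<3$, then $Y_l\le6+2\delta\le\Lambda$. If $Y_{l-1}\ge2\Lambda$, then $X\ge Y_{l-1}/2$ and so $X/3-1\ge Y_{l-1}/8$. In all cases,
\begin{equation}\label{Yhat}
\widehat Y_l-\widehat Y\le2\delta w-\tfrac18D\widehat Y\,\mathbf 1\{Y_{l-1}\ge2\Lambda\}.
\end{equation}
Similarly, $R_l-R_l^-\ge\frac34w-D\sqrt X-\eps^2/400\ge\frac34w-2D\widehat Y^{1/2}$. Put $\omega'=\omega+R_l/\widehat Y_l\in[\omega/2,2\omega]$. By $\log x\le x-1$ and \eqref{Yhat},
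\[
\Phi_l-\Phi_l^-\ge\frac{R_l-R_l^--\omega'(\widehat Y_l-\widehat Y)}{\widehat Y}
\ge\frac{w}{2\widehat Y}-\frac{2D}{\widehat Y^{1/2}}+\frac{\omega D}{16}\mathbf 1\{Y_{l-1}\ge2\Lambda\}.
\]
Since $2/\sqrt\Lambda\le\min\{\omega/32,1/\nu\}$, distinguishing the two values of the indicator gives
\begin{equation}\label{phidu}
\Phi_l-\Phi_l^-\ge\min\Big\{\frac{\omega\eps}{128},\ \frac{w_l}{4\Lambda}-\frac{D_l}\nu\Big\}.
\end{equation}

\textbf{Step 2: a full iteration.} By \eqref{basic} and the arithmetic--geometric mean inequality, for $C$ large enough,
\[
\frac{w_l}{4\Lambda}+C(1+\eps\kappa)^2\rho_l\ge(C_1+1)\frac{1+\eps\kappa}{\nu\kappa}\ge\frac{C_1\eps}\nu+\frac{1+\eps\kappa}{\nu\kappa}.
\]
Together with \eqref{phils} and \eqref{phidu}, this gives
\begin{equation}\label{drift}
\begin{aligned}
\Phi_{l+1}^--\Phi_l^-+C(1+\eps\kappa)^2\rho_l+(D_l-C_1\eps)_+
&\ge c\min\Big\{\frac\eps\delta,\frac{1+\eps\kappa}{\nu\kappa}\Big\}\\
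&\ge\frac{c(1+\eps\kappa)^2}{\K}.
\end{aligned}
\end{equation}
The last step uses $\delta/\eps=d/s$ and $2\delta\kappa\le\delta/\eps+\delta\eps\kappa^2$.

\textbf{Step 3: summation.} Recall that $F_{l+1}\le e^{-\rho_l}F_l$. In case (b), \eqref{good} shows that \eqref{drift} holds for $j<l<k$, with $(D_l-C_1\eps)_+=0$. By \eqref{basic}, $\Phi_{j+1}^-\ge-1-C\omega\log(2\kappa)$. Summing \eqref{drift} proves (b).

In case (a), start with $\Lambda=(1024\nu)^2$. Since $X_0\le2\nu$, we have $Y_0\le\Lambda$ and $\Phi_1^-\ge-1$. The indices $l<k_*$ have $D_l\le1/2$, and their $D_l$ sum to at most $\log2$. The indices $l>k_*$ have $D_l\le C_1\eps$ by \eqref{good}. So \eqref{drift} applies to every $l\ne k_*$.

At $l=k_*$ we only know $|\beta_l|\le4C_0$. Still, $X_l\le2\beta_l^2X_l^-+3\nu$, so $Y_l\le C'\widehat Y_{l-1}$ for a constant $C'\ge1$. From this direction update on, we replace $\Lambda$ by $C'\Lambda$. Then $\widehat Y/\Lambda$ does not increase in this update, and $\Phi_{l+1}^--\Phi_l^-\ge-4$. Summing over $1\le l<k$ gives $\sum_{l<k}\rho_l\ge ck/\K-C$, which proves (a). \qed

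\subsection{Proof of Proposition \ref{main}(c)}
Suppose first that steps $j,\dots,k$ are regular and that \eqref{good} holds for $j\le l<k$. This is the case under the hypothesis of (b). We use the potential
\[
\Psi_l=X_l-\Big(1+\frac\delta4\Big)R_l+\frac\delta{16}U_l=Y_l+\frac\delta{16}(U_l-4R_l).
\]

\textbf{Step 1: the increment of $\Psi$.} From \eqref{rec}, $U_{l+1}-U_l=\frac{\rho_l}{1-\rho_l}(U_l-2R_l+\rho_lX_l)$. By \eqref{ls}, the line search therefore increases $U-4R$ by
\[
\frac{\rho_l}{1-\rho_l}(U_l-2R_l+X_l)+3\rho_lX_l\ge\rho_l(U_l-2R_l+4X_l)\ge\frac{\rho_l}2(U_l+X_l).
\]
Both inequalities use $R_l^2\le U_lX_l$. By \eqref{du}, \eqref{err}, \eqref{good} and $X_{l+1}^-\le X_l$, the next direction update changes $\Psi$ by at least
\[
0.65\,\delta w_{l+1}-\frac{\nu\eps}{20}\sqrt{w_{l+1}}-C\eps\big(X_l+\nu\sqrt{X_l}\big).
\]
Here $\nu\eps\sqrt{w_{l+1}}\le\nu\eps\kappa w_{l+1}\le\delta w_{l+1}$. By \eqref{loc1} and \eqref{good}, $w_{l+1}\ge c/(\kappa^2\rho_l)$, and hence $w_{l+1}+\rho_lX_l\ge c\sqrt{X_l}/\kappa$. The hypothesis $\nu\eps\kappa\le c\delta$ thus lets us absorb the term $C\eps\nu\sqrt{X_l}$. We arrive at
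\begin{equation}\label{psi}
\Psi_{l+1}-\Psi_l\ge c_1\delta\Big(\rho_l(X_l+U_l)+\frac{\sqrt{X_l}}\kappa\Big)-C_2\eps X_l ,
\end{equation}
where $c_1\le1$, and $c_1,C_2$ do not change if the constant in the hypothesis is decreased.

Let $\Theta=16\nu^2$. After decreasing that constant, \eqref{psi} shows that
\begin{equation}\label{mono}
\Psi_{l+1}-\Psi_l\ge c_1\delta\rho_l(X_l+U_l)\qquad\text{whenever }X_l\le16\Theta .
\end{equation}
From the definition of $\Psi_l$, we have $X_l/2\le\Psi_l\le2X_l$ if $X_l\ge\Theta$, and $\Psi_l\le2\Theta$ otherwise. Let $k_1$ be the first index in $[j,k]$ with $\Psi_{k_1}\ge4\Theta$, or $k_1=k$ if there is none.

\textbf{Step 2: the indices $j\le l<k_1$.} Here $X_l\le8\Theta$, so \eqref{mono} applies. Let $a_l=|\Psi_l|+\nu/\kappa^2$. Then $a_l\le3\nu(X_l+U_l)$, so $\Psi_{l+1}-\Psi_l\ge\tau_la_l$ with $\tau_l=c_1\delta\rho_l/(3\nu)\le1$. The increasing function
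\[
f(x)=\operatorname{sign}(x)\log(1+\kappa^2|x|/\nu)
\]
has derivative at least $1/(2a_l)$ on $[\Psi_l,\Psi_l+a_l]$. Thus $f(\Psi_{l+1})-f(\Psi_l)\ge\tau_l/2$. By \eqref{basic}, $|f(\Psi_l)|\le C\log(2\kappa)$ for all $l\in[j,k]$. It follows that
\[
\sum_{j\le l<k_1}\rho_l\le C(1+1/\delta)\log(2\kappa).
\]

\textbf{Step 3: the indices $k_1\le l<k$.} The inequality $\Psi_l\ge4\Theta$ persists. Indeed, $\Psi$ does not decrease if $X_l\le16\Theta$, and otherwise $\Psi_{l+1}\ge X_l/2-C_2\eps X_l\ge4\Theta$. Consequently $X_l\ge\Theta$, and \eqref{psi} gives
\[
\Psi_{l+1}/\Psi_l\ge1+c_1\delta\rho_l/2-2C_2\eps .
\]
By \eqref{ls}, $\rho_lX_l=R_l-R_{l+1}^-\le2\sqrt{X_l}$, so $\delta\rho_l\le1/2$. Therefore $\log(\Psi_{l+1}/\Psi_l)\ge c\delta\rho_l-C\eps$. Since $1\le\Psi_l\le4\kappa^2$ along this stretch,
\[
\sum_{k_1\le l<k}\rho_l\le\frac C\delta\big(\log(2\kappa)+\eps(k-j)\big).
\]
Now $\eps/\delta=s/d$, and $\log(F_l/F_{l+1})\le C\rho_l$ by \eqref{good}. Adding the two sums proves \eqref{lower}.

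\textbf{Step 4: the initial phase.} Let $\delta\ge4$, let steps $0,\dots,k$ be regular, and put $j=\min\{k,k_*\}$. Steps 1--3 apply from $j$ to $k$, so it remains to show that $F_j\ge F_0/(36\kappa^4)$.

For $l<j$, let $\Omega_l=\beta_0\cdots\beta_l\in(1/2,1]$, and define
\[
\vartheta_l=\frac1{\Omega_l}\Big(F_j+\sum_{i=l}^{j-1}\Omega_i\eta_i\Big)\ge\frac{F_l}2,\qquad z^l=e^l-\vartheta_lu^l,\qquad z^{-1}=e^0 .
\]
By \eqref{rec}, $z^{l-1}=e^l-\vartheta_l\beta_lu^{l-1}$ and $z^l=z^{l-1}-\vartheta_lh^l$. By \eqref{orth} and (R2),
\[
\ip{h^l}{z^{l-1}}\le\frac{F_l}{N_l}+\frac{\eps\|z^{l-1}\|}{20\|g^l\|}.
\]
Using (R1) and $\delta\ge4$, we obtain
\[
\|z^l\|^2\ge(1-\eps^2)\|z^{l-1}\|^2+\frac{\vartheta_l^2}{N_l}\Big(1+0.9\delta-4-\frac1{400}\Big)\ge(1-\eps^2)\|z^{l-1}\|^2 .
\]
Since $j\le m$ by \eqref{loc2}, this gives $\|z^{j-1}\|^2\ge\|e^0\|^2/2\ge F_0/(2\kappa^2)$. On the other hand $z^{j-1}=e^j-F_ju^{j-1}/\Omega_{j-1}$, so $\|z^{j-1}\|^2\le2F_j+8F_jX_j^-\le18\kappa^2F_j$. This completes the proof. \qed

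\section{Gaussian sketching and uniform sampling}

\subsection{Proof of Theorem \ref{thmG}}
Let $\mathcal F_k$ be generated by all randomness before step $k$. Given $\mathcal F_k$, the vector $S_k^\top\hat g^k$ and the matrix $(I-\hat g^k\hat g^{k\top})S_k$ are independent. Hence
\begin{equation}\label{gauss}
\xi^k=\frac{\zeta^k-\ip{\zeta^k}{\hat g^k}\hat g^k}{\chi_k},
\end{equation}
where $\zeta^k\sim N(0,I_d)$ and $\chi_k^2\sim\chi^2(q)$ are independent of each other and of $\mathcal F_k$. The component of $\zeta^k$ along $\hat g^k$ is an auxiliary variable. We need two lemmas.

\begin{lemma}\label{lemmom}
Almost surely $F_k>0$ for all $k$. Moreover, $\ell_k=\log(F_k/F_{k+1})$ satisfies $\mathbb E[\ell_k^4\mid\mathcal F_k]\le C\log^4(q+d)$.
\end{lemma}

\begin{proof}
The hypothesis on $q$ forces $s$ to be large, so $|\E|\ge4$. Choose a unit vector $z$, orthogonal to $g^k$, $e^k$ and $u^{k-1}$, in the span of four eigenvectors with eigenvalues in $\E$. The ratio $F_{k+1}/F_k$ is the squared sine of the angle between $Ae^k$ and $Au^k$. For every real $a$,
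\[
\ip z{h^k}^2=\ip z{u^k-ae^k}^2\le\|A(u^k-ae^k)\|^2/(\theta L).
\]
Also $\|Au^k\|^2\le\|Ah^k\|^2\le L\|h^k\|^2$. Therefore
\[
1\le\frac{F_k}{F_{k+1}}\le\frac{\|h^k\|^2}{\theta\ip z{h^k}^2}\le\frac{\chi_k^2+\|\zeta^k\|^2}{\theta\ip z{\zeta^k}^2}.
\]
Since $\ip z{\zeta^k}$ is standard normal given $\mathcal F_k$, both claims follow.
\end{proof}

\begin{lemma}\label{lemreg}
Conditionally on $\mathcal F_{i(k)}$, step $k$ is regular with probability at least $1-p_0$, where $p_0=e^{-cs^2/q}$.
\end{lemma}

\begin{proof}
Here $\eps=s/q$ and $s^2/q\le s\le\min\{d,q\}$. By \eqref{gauss} and Gaussian concentration \cite{BLM}, condition (R1) fails with probability at most $Ce^{-cs}$. Condition (R2) concerns an $\mathcal F_k$-measurable space of dimension at most four. It fails with probability at most $Ce^{-c\eps^2q}=Ce^{-cs^2/q}$.

For (R3), write $i=i(k)$ and use \eqref{lan} with $t_l=1-\ip{\zeta^l}{\hat g^l}/\chi_l$ and $y^l=\zeta^l/\chi_l$. Outside an event of probability $Cme^{-cq}$, we have $t_l\in[1/2,2]$ and $\chi_l^2\le2q$ for $i\le l\le k$. The coefficients of \eqref{lan} depend on the noise, so we prove an estimate that holds for all coefficients at once.

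Let $r=|\E|\in[\theta s,s+1]$, and let $f_\lambda$ be a unit eigenvector for each $\lambda\in\E$. For an arbitrary real array $a=(a_{l1},\dots,a_{l4})_{i\le l\le k}$, consider the scalar recurrence
\[
\psi_{l+1}=(a_{l1}\lambda-a_{l2})\psi_l-a_{l3}\psi_{l-1}+a_{l4}\lambda\ip{\zeta^l}{f_\lambda},
\]
with $\psi_{i-1}=\ip{v^{i-1}}{f_\lambda}$ and $\psi_i=\ip{v^i}{f_\lambda}$. Condition on $\mathcal F_i$, and put
\[
W_\lambda(a)=\psi_k^2+\psi_{k+1}^2,\qquad V_\lambda(a)=\operatorname{Var}\psi_k+\operatorname{Var}\psi_{k+1}.
\]
Call $\lambda$ \emph{deficient} for $a$ if $W_\lambda(a)<V_\lambda(a)/200$. For fixed $a$, these events are independent over $\lambda$. Each has probability at most $0.08$, since one of the two Gaussian variables has variance at least $V_\lambda(a)/2$.

Each function $W_\lambda-V_\lambda/200$ is a polynomial of degree at most $2(m+1)$ in at most $4(m+1)$ variables. We use Warren's theorem \cite{Warren} in the form given in \cite{GJ}: $r$ real polynomials of degree at most $\Delta$ in $J\le r$ variables realize at most $(8e\Delta r/J)^J$ sign patterns in $\{-,0,+\}^r$. So, as $a$ varies, at most $(4er)^{4(m+1)}$ sets of deficient eigenvalues occur. By symmetrization and the maximal inequality for Rademacher sums \cite{BLM}, the supremum over $a$ of the deficient fraction has expectation at most
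\[
0.08+2\sqrt{\frac{8(m+1)\log(4er)}{r}}\le0.15 .
\]
The last inequality holds because $m\le5q/s\le5cs/\log(2s)$. By the bounded differences inequality, the supremum is at most $1/4$ with probability at least $1-e^{-r/50}$.

On this event, let $a$ be the realized coefficients of \eqref{lan}. Then $\psi_l=\ip{v^l}{f_\lambda}$, so $\sum_\lambda W_\lambda\le2$, and $W_\lambda>8/r$ for at most a quarter of the $\lambda\in\E$. For at least half of them, therefore,
\[
\frac{\theta^2L^2}{2q}\,\Gamma_k(\lambda)\le V_\lambda(a)\le200\,W_\lambda(a)\le\frac{1600}{\theta s}.
\]
This is (R3). The failure probabilities add up to at most $e^{-cs^2/q}$, because $s^2/q$ exceeds a large multiple of $\log(2s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmG}]
The range of $q$ ensures $\eps\le c$ and $4m\le\theta s$. Also $\nu\eps\kappa/\delta=\kappa s(1/d+1/q)$, which is small in case (ii). The statements for $k\le T$ now follow from Proposition \ref{main}, Lemma \ref{lemreg}, \eqref{Ksimple} and a union bound.

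For the almost sure statements, apply the strong law for martingale differences along each residue class modulo $m+1$. By Lemma \ref{lemreg}, almost surely, for all large $T$, at most $2p_0T-1$ of the steps $0,\dots,T$ are irregular. By Lemma \ref{lemmom} and the same law, $\sum_{l<T}\ell_l^2\le CT\log^2(q+d)$ for all large $T$.

The regular steps form at most $2p_0T$ runs. Apply Proposition \ref{main}(b) and (c) to each run, after dropping its first $m$ steps. This accounts for all but $2(m+2)p_0T$ of the terms $\ell_l$. The remaining terms are nonnegative, and we bound their sum by the Cauchy--Schwarz inequality. With $E=Cp_0(1+1/\delta)\log(2\kappa)$, we get
\[
\frac1T\log\frac{F_0}{F_T}\ge\frac{c\,(1-2(m+2)p_0)}{\K}-E,
\]
and in case (ii) also
\[
\frac1T\log\frac{F_0}{F_T}\le C\frac sd+E+C\sqrt{mp_0}\,\log(q+d).
\]
Here $m\le s$, $1/\delta\le s$, $\K\le4\kappa^4$ and $d\le s\kappa^2$. If the constant in the upper bound on $q$ is small enough, then $p_0\le(2s\kappa)^{-20}$ and $s$ is large. All terms containing $p_0$ are then absorbed by the main terms. In case (ii), $\K\le Cd/s$ by \eqref{Ksimple}, which completes the proof.
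\end{proof}

\subsection{Proof of Theorem \ref{thmU}}
Along the sequence, $\eps$ is bounded away from zero, $m$ is bounded and $s\to\infty$. Also $\nu\eps\kappa/\delta=\kappa s/q$. By Proposition \ref{main}, it suffices to show that each fixed step $k$ is regular with probability tending to one. We prove this by induction, together with $\|S_k^\top\hat g^k\|^2=\phi+o(1)$, where $\phi=q/d$. All $o(\cdot)$ and $O(\cdot)$ statements below hold with probability tending to one. By homogeneity we may assume $\tr\Sigma=d$, so that $N_0=(1+o(1))d$.

\emph{Delocalization.} Suppose that the claim holds for all $l<k$. By \eqref{loc1}, for these $l$,
\[
\|g^{l+1}\|\ge0.4\,\eps\|g^l\|,\qquad\gamma_l\ge0.8\,\eps L,\qquad N_l/(2L)\le\eta_l\le F_0\le N_0 .
\]
Also $N_{l+1}\le LN_0$. Hence $N_0,\dots,N_k$ and $\eta_0,\dots,\eta_{k-1}$ are of order $d$, and $\beta_1,\dots,\beta_{k-1}$ are $O(1)$ by \eqref{loc2}. So $g^k$ is a linear combination, with coefficients $O(1)$, of a fixed finite list of vectors $Mg^0$, where $M$ is a product of factors $H$ and $S_lS_l^\top$. Given the sketches, each $Mg^0$ has Gaussian entries of bounded variance. It follows that $\|\hat g^k\|_\infty=O(\sqrt{\log d/d})$.

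\emph{The sketching error.} Couple $S_kS_k^\top$ with a diagonal matrix $B$ of independent Bernoulli$(\phi)$ entries, independent of the past, so that the two differ in $O(d^{2/3})$ entries. Put $\tilde\xi=(B/\phi-I)\hat g^k$. By delocalization,
\[
\|S_kS_k^\top\hat g^k/\phi-\hat g^k-\tilde\xi\|=o(1).
\]
Given the past, the entries of $\tilde\xi$ are independent and centered, with variances $\delta(\hat g_i^k)^2$. For a unit vector $z$ determined by the past, $\ip{\tilde\xi}z$ therefore has variance at most $\delta\|\hat g^k\|_\infty^2$. For a fixed integer $a\ge0$, the form $\ip{\tilde\xi}{H^a\tilde\xi}$ has mean $\delta\tr(H^a)/d$, because $H^a$ has constant diagonal. Its variance is
\[
O\Big(\sum_{i,j}(\hat g_i^k)^2(\hat g_j^k)^2(H^a)_{ij}^2\Big)=O(\|\hat g^k\|_\infty^2).
\]
Taking $z=\hat g^k$ shows that $\|S_k^\top\hat g^k\|^2=\phi+o(1)$ and $\|\xi^k-\tilde\xi\|=o(1)$. Thus
\begin{equation}\label{white}
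\ip{\xi^k}z=o(1),\qquad\ip{\xi^k}{H^a\xi^k}=\delta\tr(H^a)/d+o(1).
\end{equation}
This gives (R1) and (R2), and hence the bounds on the coefficients also at step $k$.

\emph{Condition \textup{(R3)}.} Use \eqref{lan} with $t_l=1$ and $y^l=\xi^l$, starting at $i=i(k)$. It expresses $v^k$ and $v^{k+1}$ through polynomials in $H$, of bounded degree and with coefficients $O(1)$, applied to $v^{i-1},v^i,\xi^i,\dots,\xi^k$. By \eqref{white}, every cross term between some $\xi^j$ and an earlier vector of this list is $o(1)$. Therefore
\[
2=\|v^k\|^2+\|v^{k+1}\|^2\ge\frac\delta d\tr\big(H^2\Gamma_k(H)\big)-o(1)
\ge\frac{\theta^3\eps L^2}{|\E|}\sum_{\lambda\in\E}\Gamma_k(\lambda)-o(1).
\]
Markov's inequality gives (R3), and the induction is complete. \qed

\section{Application to ridge regression}

The ridge regression problem
\[
\min_{x\in\R^d}\ \tfrac12\|\bar Ax-\bar b\|^2+\tfrac\lambda2\|x\|^2
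\]
is of the form \eqref{LS} with $H=\bar A^\top\bar A+\lambda I$. RCGLS for this problem is Option I of RidgeRCGLS in \cite[Section 4]{ZCHX}. When $\bar A$ is a smoothing operator, most eigenvalues of $H$ are close to $\lambda$, and $d/s$ is large.

For a concrete family, fix $\lambda\in(0,1/4]$ and put $J=\lceil\lambda d\rceil$. Let $\bar A\in\R^{d\times d}$ be the symmetric circulant low-pass filter whose eigenvalue at frequency $j\in(-d/2,d/2]$ is $(1-|j|/J)_+^{1/2}$. Then $L=1+\lambda$ and $\kappa^2=1+1/\lambda$. In this section we do not normalize $\sigma_{\min}(A)$.

\begin{cor}\label{corridge}
There are absolute constants $c,C>0$ such that the following holds for every $\phi\in(0,1)$ and every $\lambda\le c\phi^2$.
\begin{enumerate}
\item[(i)] Use Gaussian sketches with $\phi d\le q\le d^{3/2}$. For all large $d$, every $\bar b$ and every $x^0\neq x^*$, almost surely
\[
e^{-Ck/\kappa^2}\le F_k/F_0\le e^{-ck/\kappa^2}\qquad\text{for all large }k .
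\]
\item[(ii)] Use uniform sampling with $q=\lfloor\phi d\rfloor$, and let $x^0=0$ and $\bar b\sim N(0,I)$. For fixed $k\ge j\ge3\kappa^2/(1-\phi)$, with probability tending to one as $d\to\infty$,
\[
(2\kappa)^{-C/(1-\phi)}e^{-C(k-j)/\kappa^2}F_j\le F_k\le Ce^{-ck/\kappa^2}F_0 .
\]
If $\phi\le1/5$, one may also take $j=0$.
\end{enumerate}
\end{cor}

\begin{proof}
We have $\tr H=J+\lambda d$, so $s\le2J$ and $s/d\to2/\kappa^2$. The numbers $\lambda+i/J$ with $J/2\le i\le J$ are eigenvalues of $H$. There are at least $s/4$ of them, and each is at least $L/2$. Their spacing $1/J$ exceeds $L/s=(1+\lambda)^2/(J+\lambda d)$ for large $d$. So Assumption \ref{ass} holds with $\theta=1/4$.

The condition on $\lambda$ gives $\min\{q,d\}\ge C\kappa s$ and $\eps\le c$. It also gives $\K\le C\kappa^2$ for both kinds of sketch. Since $s$ is proportional to $d$, we have $d^{3/2}\le cs^2/\log(2s\kappa)$ for large $d$. Thus (i) follows from Theorem \ref{thmG}.

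In (ii), the vector $g^0=\bar A^\top\bar b$ has a covariance of norm $1$ and trace $J$. Also $1+1/\delta\to1/(1-\phi)$, and $m\le3\kappa^2/(1-\phi)$ for large $d$. So Theorem \ref{thmU} applies.
\end{proof}

\begin{remark}
On these problems RCD contracts $\mathbb EF_k$ by the factor $1-\lambda/\tr H\approx1-1/(2d)$ per coordinate update \cite{LL}. It therefore needs $O(1)$ epochs per digit. CGLS needs $O(\kappa)$ epochs per digit, whereas RCGLS with $q\approx\phi d$ asymptotically needs $\Theta(\phi\kappa^2)$. This includes $\phi=0.99$, and the exponent $C/\kappa^2$ does not depend on $\phi$. In (i), the relative sketching error $\sqrt{d/q}$ may even tend to zero.
\end{remark}

\section{Concluding remarks}

For sketches above the size $\kappa s$, the rate of RCGLS is governed by the ratio $d/s$ of the largest to the mean eigenvalue of $A^\top A$. If this ratio is $O(\kappa)$, the method attains the CGLS rate without any tuning. If it is much larger than $\kappa$, the method needs $\Theta(d/s)$ iterations per digit. More accurate sketches do not help then, because they weaken the damping as much as they weaken the noise.

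Three cases are not settled here. First, for $q\ll\kappa s$ we have only an upper bound, and we do not claim that the term $(1+d/q)s\kappa^2/q$ is sharp. Second, for $q\gtrsim s^2$ the fluctuations of the damping are no longer small compared with its mean, and our step-by-step estimates do not apply. In particular we do not cover bounded stable rank, as in very rapidly decaying spectra. Third, Lemma \ref{lemkey} relies on Assumption \ref{ass}. When the large singular values are tightly clustered, near-breakdowns may be frequent and the rate may be different.

\begin{thebibliography}{99}

\bibitem{BCW} R.~Bollapragada, T.~Chen, and R.~Ward. On the fast convergence of minibatch heavy ball momentum. \emph{IMA J. Numer. Anal.}, 45:1397--1424, 2025.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Carmona} R.~Carmona. One-dimensional Schr\"odinger operators with random or deterministic potentials: new spectral types. \emph{J. Funct. Anal.}, 51:229--258, 1983.

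\bibitem{Chen} T.~Chen. A simple stability analysis of the Lanczos algorithm in finite precision arithmetic. arXiv:2608.21268, 2026.

\bibitem{CW} H.~Crowder and P.~Wolfe. Linear convergence of the conjugate gradient method. \emph{IBM J. Res. Develop.}, 16:431--433, 1972.

\bibitem{GD} S.~Garg and M.~Derezi\'nski. Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609, 2026.

\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.}, 18:131--148, 1995.

\bibitem{GY} G.~H. Golub and Q.~Ye. Inexact preconditioned conjugate gradient method with inner-outer iteration. \emph{SIAM J. Sci. Comput.}, 21:1305--1320, 1999.

\bibitem{Greenbaum} A.~Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. \emph{Linear Algebra Appl.}, 113:7--63, 1989.

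\bibitem{HS} M.~R. Hestenes and E.~Stiefel. Methods of conjugate gradients for solving linear systems. \emph{J. Res. Nat. Bur. Standards}, 49:409--436, 1952.

\bibitem{KV} S.~Karimi and S.~Vavasis. A single potential governing convergence of conjugate gradient, accelerated gradient and geometric descent. arXiv:1712.09498, 2017.

\bibitem{KL} A.~V. Knyazev and I.~Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. \emph{SIAM J. Matrix Anal. Appl.}, 29:1267--1280, 2007.

\bibitem{KM} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015(23):12991--13008, 2015.

\bibitem{KDG} I.~Kuruzov, I.~Dorofeev, and A.~Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.

\bibitem{LCPP} K.~Lee, A.~N. Cheng, C.~Paquette, and E.~Paquette. Trajectory of mini-batch momentum: batch size saturation and convergence in high dimensions. In \emph{Advances in Neural Information Processing Systems 35}, 2022.

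\bibitem{LS} Y.~T. Lee and A.~Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. In \emph{Proc. 54th IEEE FOCS}, pages 147--156, 2013.

\bibitem{LL} D.~Leventhal and A.~S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. \emph{Math. Oper. Res.}, 35:641--654, 2010.

\bibitem{MMNK} D.~Morwani, A.~Meterez, P.~Nair, and S.~Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.

\bibitem{Notay} Y.~Notay. Flexible conjugate gradients. \emph{SIAM J. Sci. Comput.}, 22:1444--1460, 2000.

\bibitem{OPT} G.~Omiya, P.-L. Poirion, and A.~Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740, 2026.

\bibitem{Powell} M.~J.~D. Powell. Some convergence properties of the conjugate gradient method. \emph{Math. Program.}, 11:42--49, 1976.

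\bibitem{Warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.

\bibitem{ZCHX} Y.~Zeng, J.-F. Cai, D.~Han, and J.~Xie. Randomized conjugate gradient least squares. arXiv:2605.25034, 2026.

\bibitem{ZHSX} Y.~Zeng, D.~Han, Y.~Su, and J.~Xie. On adaptive stochastic heavy ball momentum for solving linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 45:1259--1286, 2024.

\end{thebibliography}

\end{document}
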